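\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}
\title{Server Data Replay and the Round Complexity of Hybrid Federated Learning under Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid Federated Learning (FL), $M$ sampled clients take $K$ steps per round, and the server takes $E$ steps on a small fresh dataset. Bian et al.\ state a non-convex rate of $\Oh(1/((\sqrt{MK}+\sqrt E)\sqrt T))$ for $T$ rounds of their method FedCLG. We show that the value of the $E$ server steps depends on how much data the server retains. With a small buffer, and in particular with the single dataset used by FedCLG, no algorithm gains more than a polylogarithmic factor from $E$, so the stated rate cannot hold in general. We then give an algorithm, FedNA, that attains the full speedup by replaying $\widetilde\Oh(d\sigma^2/\epsilon^2)$ stored samples, where $d$ is the model dimension, $\sigma^2$ the per-sample variance and $\epsilon$ the target gradient norm. It needs neither bounded heterogeneity nor smooth server losses. Its rate becomes $\Oh(T^{-2/3})$ with exact client gradients, and $\Oh(d\log T/T)$ with enough server computation, whatever the client noise. For large client populations and polylogarithmic dimension, a lower bound for all randomized algorithms matches every term of the round complexity, as well as the buffer size, up to logarithmic factors. In higher dimension a factor $d$ remains open in the cost of filling the buffer.
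\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Server Data, Data Replay, Convergence Analysis, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
Federated Learning \cite{fedavg} trains a model on data that stays with the clients. When the clients have different distributions and few of them are available in a round, their average update is a poor estimate of the global gradient. Hybrid FL \cite{clgsgd} supplies a second source of information, a small sample from the overall population held by the server. Since the server is usually much faster than the clients, one would like its computation to compensate for the small size of this sample.

Bian, Wang, Yang, Shen and Xu \cite{fedclg} study this question under partial participation. Their method FedCLG corrects the client updates with a server gradient and then takes $E$ steps on the current server dataset. Their main theorem assigns these steps a $\sqrt E$ speedup. However, all $E$ steps share one dataset, and hence one sampling error, which repetition does not reduce. Retaining old datasets is a natural remedy, but the iterates then depend on the stored data. The assumptions bound the variance only at points chosen independently of the data, and they do not make the server loss smooth.

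This paper determines what server computation can achieve under those assumptions. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $m_s$ the size of a server dataset, and $\sigma^2/m_s$ and $\sigma_l^2$ the server and client gradient variances. For the target $\Ex\|\nabla f(\hat x)\|^2\le\epsilon^2$, define
\begin{equation}\label{eq:psi}
\kappa=\frac{L\Delta}{\epsilon^2},\quad s=\frac{\sigma^2}{m_s\epsilon^2},\quad p=\frac{\sigma_l^2}{MK\epsilon^2},\qquad
\Psi(E')=\kappa\min\Big\{\frac{s}{E'},\ 1+p+\sqrt{\frac{s}{E'M}}\Big\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove that every algorithm needs $\widetilde\Omega(s+\Psi(E))$ rounds when the client population is large. If the server stores fewer than about $s$ datasets, it needs $\widetilde\Omega(s+\Psi(1))$ rounds. Both bounds hold already in polylogarithmic dimension.
\item We give two versions of FedNA. FedNA-F stores one dataset and uses $\Oh(s+\Psi(1))$ rounds. FedNA-R stores $\widetilde\Oh(ds)$ datasets and uses $\widetilde\Oh(ds)+\Oh(\Psi(E))$ rounds. Both work with stateless clients and any number of clients.
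\item We thereby separate replay from all small-buffer methods. With noisy clients and fixed $M,K$, those methods need $\widetilde\Omega(\epsilon^{-4})$ rounds for every polynomially bounded $E$. FedNA-R needs $\widetilde\Oh(d\epsilon^{-2})$ rounds once $E\ge\kappa$.
\end{itemize}

Section II discusses earlier work. Section III gives the model and the lower bound. Section IV describes FedNA, Section V states its guarantees, and Section VI concludes. The proofs are in the Appendices.

\section{Related Works}
\subsection{Federated Learning}
SCAFFOLD \cite{scaffold} handles arbitrary heterogeneity with one control variate per client. Its momentum version \cite{scaffoldm} needs $\Oh(\kappa(1+p+N^{2/3}/M))$ rounds with $N$ clients. Mime \cite{mime} and CE-LSGD \cite{celsgd} reach order $\epsilon^{-3}$ independently of $N$, using bounded gradient dissimilarity and smoothness of the stochastic gradients. We seek bounds that are independent of $N$ without either condition.

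\subsection{Hybrid Federated Learning}
CLG-SGD \cite{clgsgd} alternates client and server training under full participation. FedCLG \cite{fedclg}, the closest work, adds the server-gradient correction and allows partial participation. We adopt its setting and its idea of using the server gradient as a reference for the clients. Mai et al.\ \cite{fsl} consider a fixed, smooth server loss whose gradient error is bounded uniformly in $x$. SAFARI \cite{safari} uses server data when some clients never participate. The non-convex rates in these papers have leading order $T^{-1/2}$, and they do not treat the amount of retained data as a resource.

\subsection{Variance Reduction and Data Reuse}
The outer loop of FedNA is a form of the nested estimator of Zhou, Xu and Gu \cite{snvrg}, which is related to SPIDER \cite{spider}. Repeated steps on one batch have been analyzed for smooth convex losses \cite{echo} and for smooth non-convex losses \cite{mbprox}. Covering arguments for gradients appear in \cite{mei,holland}, where the sample gradients are assumed regular. Our replay estimator combines a covering argument with clipping and the median-distance selection rule of \cite{hsu}. It queries the stored losses only on a lattice, so it needs no such regularity.

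\subsection{Lower Bounds}
We use the zero-chain method and soft projection of \cite{carmon,arjevani}. Our weakly biased sign vectors, which enter the objective linearly next to exact gates, follow the dense weak hiding construction of Peng, Tang and Jia \cite{peng}. Those constructions use at least one dimension per link of the chain, whereas our replay bound is useful when the dimension is much smaller than the chain length. Low-dimensional lower bounds are known for exact gradients \cite{lowdim}. To handle noise, heterogeneous clients and a buffer together, we arrange the chain on a binary tree. This keeps both the dimension and the normalized gradient norm polylogarithmic.

\section{Problem Formulation and FedCLG}
\subsection{Problem Formulation}
The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $f(x_0)-\inf f\le\Delta$. In round $t$ the server receives a dataset $\mathcal D_s^t$ of size $m_s$, with differentiable loss $f_s^t(x)=\frac1{m_s}\sum_{z\in\mathcal D_s^t}l(x,z)$. We write $\sigma_s^2=\sigma^2/m_s$. The following are Assumptions 1--3 of \cite{fedclg}, with independence made explicit.

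\begin{assumption}[Smooth Clients]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Server Data]\label{a2}
The datasets $\mathcal D_s^t$ are i.i.d.\ and independent of all other randomness. For each fixed $x$, $\Ex\nabla f_s^t(x)=\nabla f(x)$ and $\Ex\|\nabla f_s^t(x)-\nabla f(x)\|^2\le\sigma_s^2$.
\end{assumption}
\begin{assumption}[Client Gradients]\label{a3}
Given the past, a query by client $i$ at $x$ returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma_l^2$.
\end{assumption}

An algorithm with \emph{buffer size} $B$ proceeds as follows in each round.
\begin{enumerate}
\item The new dataset arrives. The server keeps at most $B$ of its datasets and permanently loses the others.
\item The server makes at most $E$ adaptive queries, each returning the gradient of one stored dataset at one point. They may come before or after the client phase.
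\item In the client phase, $M$ clients are drawn uniformly without replacement, independently of the past. Each receives a message, makes at most $K\ge2$ adaptive queries, and replies.
\end{enumerate}
After $T$ rounds the server outputs $\hat x$. Randomization, messages, arithmetic and the memory of past answers are unrestricted. An algorithm is \emph{$\epsilon$-accurate} if $\Ex\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance with the given parameters. FedCLG has $B=1$, with $E+1$ server queries and $K+1$ client queries.

\subsection{Limits of Server Computation}
With optimized step sizes, Theorems 2 and 3 of \cite{fedclg} assert a round complexity of order
\begin{equation}\label{eq:clg}
\Psi_{\rm CLG}=\kappa\Big(1+\min\Big\{\frac sE,\ p+\frac{s}{MK}\Big\}\Big).
\end{equation}
We compare this with a lower bound. Put $\lambda=\log(3\kappa s(1+p)MKE)$.

\begin{theorem}\label{th:lower}
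There is an absolute constant $C_0$ such that the following holds with $\Lambda=C_0\lambda^{C_0}$. Let $\kappa,s\ge1$, $\min\{\kappa,s,d\}\ge\Lambda$ and $N\ge6\kappa^3+Ms$. Under Assumptions \ref{a1}--\ref{a3}, every $\epsilon$-accurate algorithm satisfies
\[
T\ge\frac{s+\Psi(E)}{\Lambda}\quad\text{for every }B,
\qquad\text{and}\qquad
T\ge\frac{s+\Psi(1)}{\Lambda}\quad\text{if }B\le \frac s\Lambda .
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The bound \eqref{eq:clg} is not valid for $B=1$. Fix $L,\Delta,m_s,M,K$ and $\sigma,\sigma_l>0$, and let $E=\lceil1/\epsilon\rceil$. Then \eqref{eq:clg} is $\Oh(\epsilon^{-3})$, while Theorem \ref{th:lower} requires $\widetilde\Omega(\epsilon^{-4})$ rounds. In the appendices of \cite{fedclg}, the estimates of $T_{13}$ and $C_{10}$ add the variances of server errors as if they were independent across steps and clients. Within a round these errors come from the same dataset.
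\end{remark}

\section{FedNA}
FedNA (Federated Nested Anchoring) uses the server data to estimate $\nabla f$ at occasional \emph{anchor} steps. Between anchors, the clients estimate changes in the gradient. Assumption \ref{a1} bounds these changes for every client, however different the client objectives are. Set
\[
n=\lceil16\kappa\rceil,\qquad \mathcal X=\{x:\|x-x_0\|\le n^{3/2}\epsilon/L\},\qquad G=2n^{3/2}\epsilon .
\]
Since $\|\nabla f(x_0)\|^2\le2L\Delta\le n\epsilon^2/8$, we have $\|\nabla f\|\le G$ on $\mathcal X$. For an integer depth $H\ge0$, chosen in Lemma \ref{lem:rounds}, put
\begin{equation}\label{eq:b}
b_h=\Big\lceil \frac{2\cdot4^h(3/2)^{H-h}}{M}+144\,p\,(3/2)^h\Big\rceil,\qquad 0\le h<H .
\end{equation}
Algorithm \ref{alg} gives the outer loop. A step may take several rounds, and all of them are counted.

\begin{algorithm}[h]
\caption{FedNA}\label{alg}
\begin{algorithmic}[1]
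\FOR{$u=0,\dots,n-1$}
\IF{$2^H$ divides $u$}
\STATE \textit{Server side:} $g_u=\textsc{Anchor}(x_u)$.
\ELSE
\STATE Let $2^h$ be the largest power of two dividing $u$, and let $u'=u-2^h$.
\STATE \textit{Client side:} in each of $b_h$ rounds, every sampled client averages $\lfloor K/2\rfloor$ gradients at $x_u$, subtracts the average of $\lfloor K/2\rfloor$ gradients at $x_{u'}$, and sends the result.
\STATE $g_u=g_{u'}+{}$the mean of the $Mb_h$ replies.
\ENDIF
\STATE $x_{u+1}=x_u-g_u/(2L)$. If $x_{u+1}\notin\mathcal X$, stop and output $x_0$.
\ENDFOR
\STATE Output a uniformly random one of $x_0,\dots,x_{n-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{FedNA-F}
The fresh-data version computes $\textsc{Anchor}(x)$ by averaging $\nabla f_s^t(x)$ over the next $\lceil8s\rceil$ rounds. It has $B=1$ and makes at most one server query per round.

\subsection{FedNA-R}
The replay version stores the first $B$ datasets and uses no later ones. Let $[x]_r$ be a nearest point to $x$ in the lattice $(2r/\sqrt d)\mathbb Z^d$, so that $\|[x]_r-x\|\le r$. Let $\clip_r$ be the projection onto the ball of radius $r$ about the origin. Set
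\[
\delta=\epsilon/10,\quad \nu=170\sigma_s^2,\quad \tau=\nu/\delta,\quad n_1=\lceil2\log_2(4G^2/\delta^2)\rceil,\quad n_2=\lceil\nu/\delta^2\rceil .
\]
The routine $\textsc{Anchor}(x)$ has three steps. All draws are uniform from the buffer, with replacement.
\begin{enumerate}
\item Round the query point to $y=[x]_{\delta/L}$.
\item Draw $n_1$ datasets and evaluate their gradients at $y$. For each of these vectors, find the smallest ball centered at it that contains more than half of them. Take the vector $c_0$ with the smallest such ball, and put $c=[c_0]_{\sigma_s}$.
\item Draw further datasets $t_1,\dots,t_{n_2}$ and return $\clip_G(\bar g)$, where
\[
\bar g=c+\frac1{n_2}\sum_{j=1}^{n_2}\clip_\tau\big(\nabla f_s^{t_j}(y)-c\big).
\]
\end{enumerate}

\subsection{Comparison with FedCLG}
FedCLG places the error of one server dataset in every client update, so averaging over clients does not remove it. FedNA computes an accurate anchor and spreads its cost over $2^H$ steps. With fresh data, that cost is the time needed for $\Oh(s)$ datasets to arrive. With replay, it is the time needed for $\Oh(s)$ gradient evaluations, which run $E$ to a round. The dimension affects the size of the buffer, but it does not affect the number of evaluations per anchor.

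\section{Convergence Analysis of FedNA}
All constants hidden by $\Oh$ in this section are absolute.

\begin{theorem}\label{th:fresh}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\kappa,s\ge1$. For every $d$ and $N\ge M$, FedNA-F is $\epsilon$-accurate with $B=1$ and $T=\Oh(s+\Psi(1))$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Our main upper bound replaces $\Psi(1)$ by $\Psi(E)$.

\begin{theorem}\label{th:replay}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\kappa\ge1$ and $s\ge\log(3\kappa)$. Put $B_\star=\lceil C_1ds\log(3d\kappa)\rceil$ for a sufficiently large absolute constant $C_1$. For every $d$ and $N\ge M$, FedNA-R with $B=B_\star$ is $\epsilon$-accurate with
\[
T=\Oh\Big(ds\log(3d\kappa)+\kappa\min\Big\{\frac sE,\ 1+p+\sqrt{\frac{s}{EM}}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{corollary}\label{cor:rate}
For all $T$ above a threshold that depends only on $d$ and $L\Delta/\sigma_s^2$, FedNA-R achieves
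\[
\Ex\|\nabla f(\hat x)\|^2=\Oh\Bigg(\frac{d\sigma_s^2\log T}{T}+\min\Bigg\{\sqrt{\frac{L\Delta\sigma_s^2}{ET}},\ \sqrt{\frac{L\Delta\sigma_l^2}{MKT}}+\Big(\frac{L\Delta\sigma_s}{\sqrt{EM}\,T}\Big)^{2/3}+\frac{L\Delta}{T}\Bigg\}\Bigg).
\]
\end{corollary}
\begin{proof}
Take $\epsilon^2$ to be a large constant times the displayed expression. It tends to zero uniformly in $E,M,K,\sigma_l$, so the conditions of Theorem \ref{th:replay} eventually hold. Also $d\kappa\le TL\Delta/\sigma_s^2$, so $\log(3d\kappa)=\Oh(\log T)$ for large $T$. The round bound of that theorem is then at most $T$.
\end{proof}

Combining the three theorems gives the following.

\begin{corollary}\label{cor:opt}
Under the hypotheses of Theorem \ref{th:lower}, the optimal number of rounds is, up to powers of $\lambda$,
\begin{enumerate}
\item $s+\Psi(1)$, if $1\le B\le s/\Lambda$;
\item $s+\Psi(E)$, if $B\ge B_\star$ and either $d\le\lambda^{\Oh(1)}$ or $ds\le\Psi(E)$.
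\end{enumerate}
\end{corollary}

\begin{remark}
For fixed parameters with $\sigma_l>0$, the leading term of Corollary \ref{cor:rate} has order
\[
\sqrt{\frac{L\Delta}{T\,(MK/\sigma_l^2+E/\sigma_s^2)}} .
\]
This gives the $(\sqrt{MK}+\sqrt E)$ speedup with no logarithmic loss. The statement in \cite{fedclg} has $\sigma_l^2+\sigma_s^2$ in place of $\sigma_l^2$. If the clients use full gradients, our rate is of order $T^{-2/3}$, while that statement remains of order $T^{-1/2}$.
\end{remark}

\begin{remark}
If $E\ge K$, then $\sqrt{s/(EM)}\le1+s/(MK)$, and so $\Psi(E)=\Oh(\Psi_{\rm CLG})$. Apart from the time to fill the buffer, Theorem \ref{th:replay} is then at least as strong as \eqref{eq:clg} in every regime. If $E\ge\kappa$, the whole run takes $\Oh(ds\log(3d\kappa))$ rounds, which depends on $L\Delta$ only logarithmically.
\end{remark}

\begin{remark}
In polylogarithmic dimension, the change from $\Psi(1)$ to $\Psi(E)$ occurs at $\widetilde\Theta(\sigma^2/\epsilon^2)$ stored samples. For general $d$ we locate it only up to a factor $d$, and Theorem \ref{th:replay} improves on Theorem \ref{th:fresh} only when $d$ is below about $\kappa$. The lower bound concerns large $N$. For small $N$, methods with client control variates can be faster.
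\end{remark}

\section{Conclusion}
Under bounded variance alone, extra server steps do not accelerate hybrid FL in the worst case, beyond logarithmic factors, unless the server retains enough data. With a sufficient buffer, FedNA-R attains the optimal dependence on $E$, $M$ and $K$, up to logarithmic factors and the time to fill the buffer. The main question left open is the correct dependence of the buffer size on the dimension. Our results are theoretical, and the algorithms assume known bounds on the problem parameters.

\appendices
\section{Proof of Theorem \ref{th:lower}}
We first construct a function whose stationary points can be found only by learning $J$ hidden directions in order. We then bound the speed at which an algorithm learns them. Take $x_0=0$, and let $C$ denote absolute constants. Put
\[
q=\lceil2\lambda\rceil,\qquad a=\frac1{10^4q^2},\qquad D=\Big\lceil\frac{10\lambda}{a^4}\Big\rceil .
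\]
The construction uses at most $qD=\Oh(\lambda^{10})$ coordinates and ignores any others.

\subsection{A chain on a binary tree}
Take a complete binary tree with at most $q$ levels. Number its nodes $1,\dots,J$ in post-order: left subtree, right subtree, root. Node $j$ has height $h(j)$, with leaves at height $0$. An internal node has left child $j^-$ and right child $j^+=j-1$.

Let $S(r)=6r^5-15r^4+10r^3$. Define $\chi(t)=S(t/a-1)$ on $[a,2a]$, with $\chi=0$ below this interval and $\chi=1$ above it. Then $\chi$ is $C^2$, and
\begin{equation}\label{eq:chi}
\min\{\chi,1-\chi\}\le\chi'\le2/a,\qquad|\chi''|\le6/a^2 .
\end{equation}
The first inequality follows from $S(r)\le5r^2\le S'(r)$ on $[0,1/2]$ and symmetry.

The variable $x$ has one block $x^h\in\mathbb R^D$ for each height. Given unit vectors $v_j\in\mathbb R^D$ and further vectors $y_j\in\mathbb R^D$, let
\[
\rho_h=\frac{2^{-h}x^h}{\sqrt{1+\|2^{-h}x^h\|^2}},\qquad t_j=\ip{v_j}{\rho_{h(j)}},\qquad z_j=\ip{y_j}{\rho_{h(j)}},\qquad\chi_j=\chi(t_j).
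\]
Put $w_h=3(h+1)2^h$, so that $w_h=2w_{h-1}+3\cdot2^h$. For a node $j$ of height $h$, define
\[
P_j=\chi_jw_h+(1-\chi_j)Q_j,\qquad
Q_j=\begin{cases}1+z_j,&h=0,\\ P_{j^-}+\chi_{j^-}P_{j^+}+\chi_{j^+}2^h(1+z_j),&h\ge1.\end{cases}
\]
When $\chi_j=1$, the value $P_j$ is constant, so the blocks below $j$ are free for the next subtree. Finally, let
\[
F(x;y)=-P_J+120q\sum_h2^h\sqrt{1+\|2^{-h}x^h\|^2}.
\]
This function is affine in $y$. Let $F^{[j]}$ be obtained from it by replacing $\chi_i$ with $0$ for all $i\ge j$.

\begin{lemma}\label{lem:tree}
There is $\ell=Cq^6$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\beta\ge1$ and all $\|y_j\|\le\beta$, then $\|\nabla F(x;y)\|\le\ell\beta$ and $\|\nabla^2F(x;y)\|\le\ell\beta$ for all $x$.
\item[(b)] $F(0;v)-\inf_xF(x;v)\le3qJ$.
\item[(c)] $F^{[j]}$ involves only $v_1,\dots,v_{j-1}$ and $y_1,\dots,y_j$. If $t_i\le a$ for all $i\ge j$, then $\nabla F(x;y)=\nabla F^{[j]}(x;y)$.
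\item[(d)] If $|\ip{v_i}{v_j}|\le a^2$ for all $i\ne j$ and $t_J\le a$, then $\|\nabla F(x;v)\|\ge1/(25q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For an internal node,
\[
Q_j=(1-\chi_{j^-})Q_{j^-}+\chi_{j^-}(1-\chi_{j^+})Q_{j^+}+w_{h-1}\chi_{j^-}(1+\chi_{j^+})+\chi_{j^+}2^h(1+z_j).
\]
The coefficients of $Q_{j^-}$ and $Q_{j^+}$ are nonnegative and sum to at most one. At height $h$ and for $k=0,1,2$, the $k$th derivatives in $x$ of $\chi_j$ and $z_j$ have norms at most $C(2^ha)^{-k}$ and $C\beta2^{-hk}$, respectively. Let $m_k(h)$ be the supremum of the norm of the $k$th derivative of $Q_j$, over all $x$ and all nodes of height $h$. Then $m_k(0)\le C\beta$, and the product rule gives
\begin{align*}
m_0(h)&\le m_0(h-1)+C\beta q2^h,\\
m_1(h)&\le m_1(h-1)+\frac{C\,m_0(h-1)}{2^ha}+\frac{C\beta q}{a},\\
m_2(h)&\le m_2(h-1)+\frac{C\,m_1(h-1)}{2^ha}+\frac{C\,m_0(h-1)}{4^ha^2}+\frac{C\beta q}{2^ha^2}.
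\end{align*}
Summing these in turn yields $m_0(h)\le C\beta q2^h$, $m_1(h)\le C\beta q^2/a$ and $m_2(h)\le C\beta q^2/a^2$. One more use of the product rule gives the same orders for $P_J$. The last term of $F$ has gradient and Hessian of norm at most $120q^{3/2}$.

(b) When $y=v$ we have $z_j=t_j\in[-1,1]$. Induction on the height gives
\begin{equation}\label{eq:range}
0\le Q_j\le w_h-2^h,\qquad0\le P_j\le w_h .
\end{equation}
Thus $0\le P_J\le3qJ$. The last term of $F$ is minimized at $0$.

(c) Define $\pi_J=1$ and, going down the tree,
\[
\omega_j=\pi_j(1-\chi_j),\qquad\pi_{j^-}=\omega_j,\qquad\pi_{j^+}=\omega_j\chi_{j^-}.
\]
Then $\pi_j$ and $\omega_j$ are the coefficients of $P_j$ and $Q_j$ in $P_J$. Put $\gamma_j=1$ at a leaf and $\gamma_j=\chi_{j^+}$ otherwise. The coefficient of $z_i$ in $P_J$ is $2^{h(i)}\omega_i\gamma_i$. For $i>1$ it contains the factor $\chi_{i-1}$. Indeed, if $i$ is internal then $i-1=i^+$, and if $i$ is a leaf then $i-1$ is the left sibling of $i$ or of an ancestor of $i$. This proves the first assertion. The second holds because $\chi$ and $\chi'$ vanish on $(-\infty,a]$.

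(d) Set $z=t$ and $c_j=2^{-h(j)}\partial P_J/\partial t_j$. The gate $\chi_j$ occurs in $P_j$, and also in $Q_i$ if $j$ has a parent $i$. Hence, with $h=h(j)$,
\[
c_j=\omega_j\gamma_j+\chi'(t_j)\zeta_j,\qquad
2^h\zeta_j=\pi_j(w_h-Q_j)+\begin{cases}0,&j=J,\\ \omega_iP_{i^+},&j=i^-,\\ \omega_i2^{h+1}(1+t_i),&j=i^+.\end{cases}
\]
By \eqref{eq:range}, $\pi_j\le\zeta_j\le7q\,\omega_i$, where $\omega_i$ is read as $1$ for the root. Since $\omega_{i^-}+\omega_{i^+}\le\omega_i$, the $\omega_j$ at any one height sum to at most $1$, and the $\zeta_j$ sum to at most $14q$. Using $\chi'\le2/a$ and $|t|\chi'(t)\le4$, we obtain for every $h$
\begin{equation}\label{eq:c}
c_j\ge0,\qquad\sum_{h(j)=h}c_j\le\frac{29q}{a},\qquad\sum_{h(j)=h}c_j|t_j|\le57q .
\end{equation}

We next find a node $j$ with $c_j\ge1/(8q)$ and $t_j<2a$. Put $\theta=1/(4q)$ and walk down from the root, where $\chi_J=0$ and $\omega_J=1$. The current node $j$ will always satisfy $\chi_j<\theta$. Each move multiplies $\omega$ by at least $(1-\theta)^2$, so $\omega_j\ge1/2$ throughout. If $j$ is a leaf or $\chi_{j^+}\ge\theta$, then $c_j\ge\omega_j\gamma_j\ge\theta/2$, and we select $j$. Otherwise there are three cases.
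\begin{itemize}
\item If $\chi_{j^-}<\theta$, move to $j^-$.
\item If $\chi_{j^-}>1-\theta$, move to $j^+$.
\item In the remaining case, \eqref{eq:chi} gives $c_{j^-}\ge\theta\pi_{j^-}\ge\theta/2$, and we select $j^-$.
\end{itemize}
The selected node has gate value below $1$, so it has both required properties. Call it $j$.

Write $h=h(j)$, $\rho=\rho_h$, $\xi=\sqrt{1-\|\rho\|^2}$ and $U=\sum_{h(i)=h}c_iv_i$. By \eqref{eq:c}, $|\ip\rho U|\le57q$. The gradient in block $h$ is
\[
g=-\xi(I-\rho\rho^\top)U+120q\rho=-\xi U+\mu\rho,\qquad\mu=120q+\xi\ip\rho U\in[63q,177q].
\]
If $\|\rho\|^2\ge1/2$, then $\|g\|\ge\ip g\rho=120q\|\rho\|^2-\xi^3\ip\rho U\ge3q$. Otherwise $\xi\ge1/\sqrt2$, and
\[
\|g\|\ge-\ip g{v_j}\ge\xi c_j-a^2\cdot\frac{29q}a-177q\cdot2a\ge\frac1{12q}-383qa\ge\frac1{25q}.\qedhere
\]
\end{proof}

\subsection{The hard instances}
Put $\Gamma=7500q^3\ell$, enlarging the constant in $\ell$ so that $\Gamma\ge100/a$. For $C_0$ large, $\kappa$ and $s$ exceed every fixed power of $\Gamma$ needed below.

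Let $1\le\beta\le\kappa/(8\Gamma)$. Take the largest $J$ of the form $2^k-1$ with $J\le\kappa/(\Gamma\beta)$. The tree has at most $q$ levels, and $J-1\ge\kappa/(4\Gamma\beta)$. Draw the $v_j$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. With $\epsilon'=50q\epsilon$, define
\[
\Phi(x;y)=\frac{\epsilon'^2\ell\beta}{L}\,F\Big(\frac{Lx}{\epsilon'\ell\beta};y\Big),\qquad f=\Phi(\cdot\,;v).
\]
From now on $t_j$ and $\rho_h$ are evaluated at the rescaled point. By Lemma \ref{lem:tree}, $f(0)-\inf f\le\Delta$, and $\Phi(\cdot\,;y)$ is $L$-smooth if all $\|y_j\|\le\beta$. Moreover, $\|\nabla\Phi(x;y)\|\le\Gamma\alpha\epsilon$ if $\alpha\ge1$ and all $\|y_j\|\le\alpha$.

For $\alpha\ge1$, an \emph{$\alpha$-copy} is a random $y=(y_1,\dots,y_J)$ whose coordinates, given $v$, are independent, take the values $\pm\alpha/\sqrt D$, and have the corresponding coordinates of $v$ as their means. Then $\Ex[\nabla\Phi(x;y)\mid v]=\nabla f(x)$.

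Each server sample is an independent $\alpha_s$-copy $y$ with loss $\Phi(\cdot\,;y)$, where $\alpha_s=\sigma/(\Gamma\epsilon)$. Its gradient has norm at most $\sigma$, so Assumption \ref{a2} holds. We use two kinds of clients, each with an integer parameter $R\ge1$.

\emph{Type A (heterogeneous clients).} Require $(R-1)M+1\le\beta^2/\Gamma^2$. Let $N_+=\lceil N(1+1/\beta)/2\rceil$ and $\varrho=2N_+/N-1\in[1/\beta,1/\beta+2/N]$. Client $i$ has a fixed copy $y^i$ with coordinates $\pm1/(\varrho\sqrt D)$. Independently for each coordinate, a uniformly random set of $N_+$ clients has the same sign as $v$, and the others have the opposite sign. Put $f_i=\Phi(\cdot\,;y^i)$, with exact gradients. Then $\frac1N\sum_iy^i=v$ and $\|y_j^i\|\le\beta$. Hence the $f_i$ are $L$-smooth and average to $f$.

\emph{Type B (noisy clients).} Require $\beta=1$ and $R\le p/\Gamma^4$. Every $f_i$ equals $f$. Each client query returns $\nabla\Phi(x;y)$ for a new $\alpha_l$-copy, where $\alpha_l=\sigma_l/(\Gamma\epsilon)\ge1$. Assumptions \ref{a1} and \ref{a3} hold.

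Put $u_s=\lfloor s/\Gamma^4\rfloor$. Put $u_c=(R-1)M+1$ in Type A and $u_c=RMK$ in Type B.

\begin{lemma}\label{lem:guess}
Fix $j$. Suppose a randomized procedure knows all data of the nodes other than $j$. It adaptively inspects the component $y_j$ of the samples in at most $u_s$ server datasets and of at most $u_c$ client copies, and outputs $\hat\rho$ with $\|\hat\rho\|\le1$. Then $\mathbb P(\ip{v_j}{\hat\rho}>a)\le\exp(-Da^2/8)$.
\end{lemma}
\begin{proof}
The other nodes are independent of node $j$. Condition on $v_j$ and the previous inspections. The $D$ signs of a newly inspected copy are then independent, with means bounded in absolute value by a number $\vartheta$. For a server sample $\vartheta=1/\alpha_s$, and for a Type B copy $\vartheta=1/\alpha_l$. For a Type A copy we may take $\vartheta=2/\beta$, because after $k\le\beta^2$ client inspections each mean is bounded by
\[
\frac{N\varrho+k}{N-k}\le\frac{N/\beta+2+k}{N-k}\le\frac2\beta ,
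\]
using $N\ge6\beta^3$. The sum of $\vartheta^2$ over all inspected copies is therefore at most $\Gamma^{-2}+4\Gamma^{-2}\le a^2/4$.

Let $\mathbb Q$ be the law under which the inspected signs are fair and independent of $v_j$. Let $Z$ be the likelihood ratio of the true law to $\mathbb Q$, for $v_j$ and the transcript. A sign $\varsigma$ with conditional mean $m$ contributes the factor $1+m\varsigma$ to $Z$, whose conditional second moment under $\mathbb Q$ is $1+m^2$. Thus $Z^2\exp(-D\sum\vartheta^2)$ is a $\mathbb Q$-supermartingale over the inspections, and $\Ex_{\mathbb Q}Z^2\le\exp(Da^2/4)$. Under $\mathbb Q$ the output is independent of $v_j$, so Hoeffding's inequality gives $\mathbb Q(\ip{v_j}{\hat\rho}>a)\le\exp(-Da^2/2)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Progress per round}
\begin{lemma}\label{lem:progress}
Let $E'=E$, or let $E'=1$ if $B\le u_s/2$. For any admissible $(\beta,R)$ of either type, every $\epsilon$-accurate algorithm satisfies
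\[
T\ge\frac{\kappa}{32\Gamma^5\beta}\min\Big\{R,\frac s{E'}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose not. Since $u_s\ge s/(2\Gamma^4)$, we then have
\begin{equation}\label{eq:short}
T/R+2E'T/u_s\le J-1 .
\end{equation}
Consider a modified run with a pointer $j$, initially $1$. All queries are answered with $F^{[j]}$ in place of $F$. Stage $j$ is the time during which the pointer equals $j$. The pointer increases by one as soon as, within the current stage, either $R$ client phases have ended or queries to $u_s$ distinct server datasets have been answered.

At most $T/R$ stages end in the first way. At most $ET/u_s$ end in the second way. If $B\le u_s/2$, each stage of the second kind uses at least $u_s/2$ datasets that arrived during that stage, so there are at most $2T/u_s$ such stages. By \eqref{eq:short}, the pointer never exceeds $J$.

Treat the output as a last query. There are at most $T(MK+E)+1\le\exp(2\lambda)$ query slots, because \eqref{eq:short} implies $T\le\kappa s$. Call a slot and a node $j$ a \emph{hit} if the pointer at that slot is at most $j$ and the query has $t_j>a$.

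Fix a slot and a node $j$. To apply Lemma \ref{lem:guess}, simulate the modified run and output the value of $\rho_{h(j)}$ at that slot. Output $0$ if the slot is unused or the pointer passes $j$ first. By Lemma \ref{lem:tree}(c), the simulation needs no data of node $j$ before stage $j$. During stage $j$ it needs only the components $y_j$ of the queried copies, and at most $u_s$ server datasets are queried. The first $R-1$ client phases of the stage are simulated in full. If the $R$th phase is reached and the slot belongs to it, simulate only the client that owns the slot. This suffices because clients do not communicate within a phase. If the slot is later, output $0$ without simulating that phase. At most $u_c$ client copies are inspected, so the hit has probability at most $\exp(-Da^2/8)$.

Since $J\le\exp(\lambda)$, a union bound and Hoeffding's inequality show that the probability of any hit, or of any pair $i\ne j$ with $|\ip{v_i}{v_j}|>a^2$, is at most
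\[
\exp(3\lambda-Da^2/8)+2\exp(2\lambda-Da^4/2)\le1/2 .
\]
Outside this event, Lemma \ref{lem:tree}(c) and induction over the queries show that the true and modified runs agree. The output has $t_J\le a$, so Lemma \ref{lem:tree}(d) gives $\|\nabla f(\hat x)\|\ge\epsilon'/(25q)=2\epsilon$. Hence $\Ex\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ on average over the instances, and so on some instance. This is a contradiction.
\end{proof}

\subsection{Completing the proof}
We first show that $T>s/25$. For $\varsigma\in\{\pm1\}$, let $f(x)=\frac L2\|x\|^2+2\epsilon\varsigma x^{(1)}$, where $x^{(1)}$ is the first coordinate. Its initial gap is $2\epsilon^2/L\le\Delta$. Every client has the quadratic term, and client $1$ also has $N$ times the linear term. Client gradients are exact. A server sample has loss $f(x)+\sigma zx^{(1)}$, with $z$ standard normal.

Suppose $T\le s/25$. The two laws of the server data have Kullback--Leibler divergence $8T/s$. Client $1$ is drawn with probability at most $MT/N\le T/s$. By Pinsker's inequality, the two laws of $\hat x$ are within total variation distance $2\sqrt{T/s}+T/s<1/2$. At every point, the two squared gradient norms sum to at least $8\epsilon^2$. So $\Ex\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ for one of the signs, a contradiction.

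Now write $\gtrsim$ for inequality up to a fixed power of $\Gamma$, and apply Lemma \ref{lem:progress} three times.
\begin{enumerate}
\item Type A with $R=1$ and $\beta=\Gamma$ gives $T\gtrsim\kappa\min\{1,s/E'\}$.
\item If $p\ge\Gamma^4$, Type B with $R=\lfloor p/\Gamma^4\rfloor$ gives $T\gtrsim\kappa\min\{p,s/E'\}$. For smaller $p$ this follows from the first case.
\item Suppose $s\ge E'M$, and take Type A with $R=\lceil s/E'\rceil$ and $\beta=\Gamma\sqrt{RM}$. If $\beta\le\kappa/(8\Gamma)$, we obtain $T\gtrsim\kappa\sqrt{s/(E'M)}$. Otherwise $s\gtrsim\kappa\sqrt{s/(E'M)}$, and the same bound follows from $T>s/25$. If $s<E'M$, the first case gives $T\gtrsim\kappa\min\{\sqrt{s/(E'M)},s/E'\}$.
\end{enumerate}
Adding these bounds yields $T\gtrsim s+\Psi(E')$. Since $\Gamma=\Oh(\lambda^9)$, and $s/\Lambda\le u_s/2$ for $C_0$ large, both assertions follow. \hfill$\square$

\section{Proof of Theorem \ref{th:fresh}}
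The next two lemmas apply to both versions of FedNA.

\begin{lemma}\label{lem:outer}
Suppose each call $\textsc{Anchor}(x)$ with $x\in\mathcal X$ estimates $\nabla f(x)$ with mean squared error at most $\epsilon^2/8$, conditionally on the past. Then Algorithm \ref{alg} satisfies $\Ex\|\nabla f(\hat x)\|^2\le9\epsilon^2/16$.
\end{lemma}
\begin{proof}
Let $I_u$ indicate that step $u$ is executed. It is known at the start of that step and is nonincreasing in $u$. Put $e_u=g_u-\nabla f(x_u)$ and
\[
W=\sum_{u<n}\Ex I_u\|\nabla f(x_u)\|^2,\qquad V=\sum_{u<n}\Ex I_u\|g_u\|^2,\qquad\mathcal E=\sum_{u<n}\Ex I_u\|e_u\|^2 .
\]
These are finite, since executed steps lie in $\mathcal X$.

Consider a non-anchor step $u$ with $u'=u-2^h$, and call $h$ its level. Given the past, the mean reply is unbiased for $\nabla f(x_u)-\nabla f(x_{u'})$. In one round, client sampling contributes variance at most $L^2\|x_u-x_{u'}\|^2/M$. Gradient noise contributes at most $2\sigma_l^2/(M\lfloor K/2\rfloor)\le6p\epsilon^2$. Also $L^2\|x_u-x_{u'}\|^2\le\frac{2^h}4\sum_{j=u'}^{u-1}\|g_j\|^2$. As $e_{u'}$ is already determined,
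\[
\Ex I_u\|e_u\|^2\le\Ex I_{u'}\|e_{u'}\|^2+\frac1{b_h}\Big(\frac{2^h}{4M}\sum_{j=u'}^{u-1}\Ex I_j\|g_j\|^2+6p\epsilon^2\Big).
\]
Unroll this inequality back to an anchor. The increment of a level-$h$ index $u$ occurs only for the indices in $[u,u+2^h)$. There are at most $n/2^h$ indices of level $h$, and their intervals $[u',u)$ are disjoint. By \eqref{eq:b},
\begin{align}
\mathcal E&\le\frac{n\epsilon^2}8+\sum_{h<H}\Big(\frac{4^hV}{4Mb_h}+\frac{6np\epsilon^2}{b_h}\Big)\nonumber\\
&\le\frac{n\epsilon^2}8+\frac V8\sum_{h<H}(2/3)^{H-h}+\frac{n\epsilon^2}{24}\sum_{h<H}(2/3)^h\le\frac{n\epsilon^2}4+\frac V4 .\label{eq:err}
\end{align}

Smoothness gives
\[
f(x_{u+1})\le f(x_u)-\frac1{4L}\Big(\|\nabla f(x_u)\|^2+\tfrac12\|g_u\|^2-\|e_u\|^2\Big).
\]
Summing over the executed steps yields $W+V/2\le4L\Delta+\mathcal E$. With \eqref{eq:err} and $4L\Delta\le n\epsilon^2/4$, this gives $W+V/4\le n\epsilon^2/2$.

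If the run leaves $\mathcal X$, the Cauchy--Schwarz inequality gives $\sum_uI_u\|g_u\|^2>4n^2\epsilon^2$. By Markov's inequality, this has probability at most $V/(4n^2\epsilon^2)\le1/(2n)$. Therefore
\[
\Ex\|\nabla f(\hat x)\|^2\le\frac Wn+\frac{\|\nabla f(x_0)\|^2}{2n}\le\frac{\epsilon^2}2+\frac{\epsilon^2}{16}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $\kappa,s\ge1$. Suppose an anchor needs $\Oh(s)$ server queries, and $E'\ge1$ of these can be made per round. For a suitable $H$, Algorithm \ref{alg} takes $\Oh(s+\Psi(E'))$ rounds.
\end{lemma}
\begin{proof}
With $H=0$ the clients are not used, and the $\Oh(ns)$ server queries fit in $\Oh(1+\kappa s/E')$ rounds.

Alternatively, let $A=\Oh(1+s/E')$ be the number of whole rounds needed for one anchor, and choose $H$ with $\sqrt{AM}\le2^H<2\sqrt{AM}$. By \eqref{eq:b}, the number of rounds is at most
\[
A\Big(1+\frac n{2^H}\Big)+\sum_{h<H}\frac{nb_h}{2^h}\le A+n\Big(\frac A{2^H}+2+576p+\frac{6\cdot2^H}M\Big)=\Oh\Big(s+\kappa\Big(1+p+\sqrt{\frac s{E'M}}\Big)\Big).
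\]
Take the better of the two choices.
\end{proof}

The datasets averaged by FedNA-F are independent of the query point. The anchor error is thus at most $\sigma_s^2/\lceil8s\rceil\le\epsilon^2/8$. Lemmas \ref{lem:outer} and \ref{lem:rounds}, with $E'=1$, prove Theorem \ref{th:fresh}. \hfill$\square$

\section{Proof of Theorem \ref{th:replay}}
We use two concentration bounds. If $Z_1,\dots,Z_B$ are independent mean-zero vectors in a Hilbert space with $\|Z_t\|\le b$ and $\Ex\|Z_t\|^2\le\nu$, the Bernstein form of \cite[Theorem 3.4]{pinelis} gives
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\frac1B\sum_tZ_t\Big\|\ge\delta\Big)\le2\exp\Big(-\frac{B\delta^2}{2\nu+2b\delta/3}\Big).
\end{equation}
If $Y_1,\dots,Y_B\in[0,b]$ are independent with means at most $m$, the Chernoff bound gives
\begin{equation}\label{eq:chern}
\mathbb P\Big(\frac1B\sum_tY_t\ge2m\Big)\le\exp\Big(-\frac{Bm}{3b}\Big).
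\end{equation}

\emph{One event covers all queries.} Call $(y,c)$ \emph{admissible} if $y=[x]_{\delta/L}$ for some $x\in\mathcal X$, and $c\in(2\sigma_s/\sqrt d)\mathbb Z^d$ satisfies $\|c-\nabla f(y)\|\le13\sigma_s$. This set of pairs does not depend on the buffer. Counting coordinate by coordinate, its size is at most
\begin{equation}\label{eq:count}
\big((10n^{3/2}+1)\sqrt d+1\big)^d\,(13\sqrt d+1)^d=\exp\big(\Oh(d\log(3d\kappa))\big).
\end{equation}
For an admissible pair, put $X_t=\clip_\tau(\nabla f_s^t(y)-c)$. By Assumption \ref{a2}, $\Ex\|\nabla f_s^t(y)-c\|^2\le170\sigma_s^2=\nu$. Since $\|z-\clip_\tau z\|\le\|z\|^2/\tau$ for every $z$,
\begin{equation}\label{eq:bias}
\Ex\|X_t\|^2\le\nu,\qquad\|c+\Ex X_t-\nabla f(y)\|\le\nu/\tau=\delta .
\end{equation}
Call the buffer \emph{good} if, for every admissible pair,
\begin{enumerate}
\item[(i)] at most $B/8$ datasets have $\|\nabla f_s^t(y)-\nabla f(y)\|>4\sigma_s$;
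\item[(ii)] $\|\frac1B\sum_tX_t-\Ex X_1\|\le\delta$;
\item[(iii)] $\frac1B\sum_t\|X_t\|^2\le2\nu$.
\end{enumerate}
Every rounded point $y$ belongs to an admissible pair, so (i) covers all of them.

For one pair, Markov's inequality and \eqref{eq:chern} show that (i) fails with probability at most $\exp(-B/48)$. By \eqref{eq:bern} with $b=2\tau$, (ii) fails with probability at most $2\exp(-0.3B\delta^2/\nu)$. By \eqref{eq:chern} with $b=\tau^2$, (iii) fails with probability at most $\exp(-B\delta^2/(3\nu))$. We have $\nu/\delta^2=17000s$. By \eqref{eq:count}, for $B=B_\star$ and $C_1$ large, the buffer is good with probability at least $1-1/(16n^3)$.

\emph{Accuracy of an anchor.} Fix a good buffer and any $x\in\mathcal X$, which may depend on the buffer and on all previous calls. The only remaining randomness in $\textsc{Anchor}(x)$ is in its new draws.

By (i), the probability that at least half of the first $n_1$ gradients are farther than $4\sigma_s$ from $\nabla f(y)$ is at most
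\[
2^{n_1}8^{-n_1/2}=2^{-n_1/2}\le\frac{\delta^2}{4G^2}.
\]
The returned vector is always within $2G$ of $\nabla f(x)$. This event therefore contributes at most $\delta^2$ to the mean squared error.

Otherwise more than half of these gradients are within $4\sigma_s$ of $\nabla f(y)$. The selected ball then has radius at most $8\sigma_s$ and contains one of them. Thus $\|c_0-\nabla f(y)\|\le12\sigma_s$, and $(y,c)$ is admissible. Condition on the first $n_1$ draws. By \eqref{eq:bias}, (ii) and $\|\nabla f(y)-\nabla f(x)\|\le\delta$, the mean of $\bar g$ is within $3\delta$ of $\nabla f(x)$. By (iii), its variance is at most $2\nu/n_2\le2\delta^2$. The final projection does not increase the error, because $\|\nabla f(x)\|\le G$. Altogether the mean squared error is at most $12\delta^2\le\epsilon^2/8$.

\emph{Accuracy and length of the run.} Conditionally on a good buffer, Lemma \ref{lem:outer} applies. For any buffer the output lies in $\mathcal X$. Hence
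\[
\Ex\|\nabla f(\hat x)\|^2\le\frac{9\epsilon^2}{16}+\frac{G^2}{16n^3}=\frac{13\epsilon^2}{16}.
\]
Filling the buffer takes $B_\star$ rounds. Each anchor makes $n_1+n_2=\Oh(\log(3\kappa)+s)=\Oh(s)$ queries to stored datasets, and $E$ of these can be made per round. Lemma \ref{lem:rounds} with $E'=E$ gives $T=\Oh(B_\star+\Psi(E))$. \hfill$\square$

\end{document}
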